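# Concurrent Composition Forces Differential Privacy or Bounded Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vadhan and Wang showed that differential privacy survives concurrent composition, in which an adversary interleaves its queries to several interactive mechanisms. We prove a converse. Consider any measure of the privacy of the adversary's view that satisfies a few standard axioms and obeys some concurrent composition theorem, however weak. We show that it implies either differential privacy or a one-sided version of it. If the measure composes linearly, tolerates the disclosure of one bit, and charges for disclosures in proportion to their length, the one-sided guarantee holds with $\delta=0$. Up to scaling, maximal leakage is the only finite additive measure that composes linearly under concurrency.

Sequential composition has none of these consequences. We construct two efficient mechanisms that each leak $O(1)$ bits of mutual information, for every prior and every adversary, and that together reveal an arbitrarily long secret. More generally, bounds on the Rényi capacity of order $\alpha$ control the leakage of $k$ concurrent mechanisms if $\alpha>k$, and give no bound at all if $\alpha<k$.

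## 1 Introduction

### 1.1 Differential Privacy and Other Privacy Measures

Fix all of a dataset except one individual's record $x$. A noninteractive mechanism is then a stochastic matrix $P(y|x)$. We state our results in this form and return to datasets in Remark 2.5. All sets are finite and all logarithms are natural.

**Definition 1.1.** A mechanism $P$ is *$(\varepsilon,\delta)$-differentially private* (DP) [9] if $P(T|x)\le e^\varepsilon P(T|x')+\delta$ for all $x,x'$ and all events $T$. It is *one-sidedly $(\varepsilon,\delta)$-DP* if there is a distribution $Q$ such that $P(T|x)\le e^\varepsilon Q(T)+\delta$ for all $x$ and $T$.

The one-sided condition says that no event is much more likely than it is under a simulator that never sees the record. It permits the exact release of one bit, at $\varepsilon=\log 2$.

The main alternatives to differential privacy bound the information that the output carries. For a prior $\pi$ and $\alpha\in(1,\infty]$, let

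$$Z_\alpha(\pi,P)=\sum_y\|P(y|\cdot)\|_{L^\alpha(\pi)},\qquad C_\alpha(P)=\sup_\pi\frac{\log Z_\alpha(\pi,P)}{1-1/\alpha}.$$

This is the *Rényi capacity* of order $\alpha$ [24], also called maximal $\alpha$-leakage [17]. It is nondecreasing in $\alpha$. Its limit $C_1(P)=\sup_\pi I(X;Y)$ is the parameter of *mutual-information differential privacy* (MI-DP) [7]. At the other end is *maximal leakage* [4, 14],

$$C_\infty(P)=\log\sum_y\max_xP(y|x),$$

which is the least $\varepsilon$ for which $P$ is one-sidedly $(\varepsilon,0)$-DP.

To treat all such definitions together, we use the post-processing and convexity axioms of Kifer and Lin [16], along with pre-processing and closure under limits.

**Definition 1.2 (Privacy measure).** A *privacy measure* assigns a value $L(P)\in[0,\infty]$ to each mechanism, subject to the following conditions.

1. *Processing.* $L(G\circ P\circ f)\le L(P)$ for every function $f$ and randomized function $G$.
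2. *Convexity.* $L(\lambda P+(1-\lambda)P')\le\max\{L(P),L(P')\}$ for $\lambda\in[0,1]$.
3. *Closedness.* If $P_j\to P$ entrywise, then $L(P)\le\liminf_j L(P_j)$.

Let $\gamma\,\mathrm{Id}_N$ be the mechanism that outputs its input $x\in[N]$ with probability $\gamma$, and $\bot$ otherwise. The measure is *sound* if $\sup_NL(\frac12\mathrm{Id}_N)=\infty$.

Soundness says that no fixed budget allows arbitrarily long records to be published half of the time. The parameters of pure DP and Rényi DP [21] are sound privacy measures, as are all the capacities $C_\alpha$.

### 1.2 Composition of Privacy Measures

Composition is often given as the reason to prefer differential privacy. Ordinary composition does not single it out, however. Every $C_\alpha$ is subadditive when mechanisms are run one after another, even if they are chosen adaptively. For $\alpha=1$ this is the chain rule [7]. For $1<\alpha<\infty$ it follows by applying the bound for the second mechanism to the prior proportional to $\pi(x)P(y|x)^\alpha$, where $y$ is the first output.

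Approximate max-information also composes adaptively, and was introduced to treat pure DP and short outputs in one framework [8]. Its interaction with approximate DP is studied in [23]. For composition in quantitative information flow, see [15].

Axiomatic treatments of privacy usually assume from the start that the definition compares two adjacent datasets [16, 25]. The closest work to ours is that of Blanc, Pires and Pitassi [3], which does not. They assume sublinear composition and a scaling law in the sample size, and conclude that a private algorithm can be replaced by a DP algorithm that solves the same statistical tasks with polynomially more samples. We make neither assumption, and our conclusions concern the given mechanism. The axioms for leakage considered in [1, 14] are satisfied by Shannon information as well as by maximal leakage.

### 1.3 Interactive Mechanisms

Vadhan and Wang [26] call an interactive mechanism differentially private if every adversary's view of it is. They proved that the optimal composition theorem for pure DP remains valid when queries to several mechanisms are interleaved. This was extended to approximate DP, Rényi DP and $f$-DP by Lyu [20] and by Vadhan and Zhang [27], and later to adaptively chosen parameters [12] and continual mechanisms [13]. In all of these results, concurrency costs nothing beyond sequential composition.

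The definition of Vadhan and Wang makes sense for any privacy measure.

**Definition 1.3.** For an interactive mechanism $M$, let

$$L(M)=\sup_A L\big(x\mapsto\mathrm{View}\langle A,M(x)\rangle\big).$$

The measure $L$ *composes concurrently* if for every $\ell<\infty$ there is $\ell'<\infty$ such that $L(M_0),L(M_1)\le\ell$ implies $L(\mathrm{ConComp}(M_0,M_1))\le\ell'$. It *composes linearly* if $L(\mathrm{ConComp}(M_0,M_1))\le L(M_0)+L(M_1)$ for all $M_0,M_1$.

One might expect that, for information-theoretic definitions, concurrent composition simply follows from sequential composition. We show that it is a far stronger requirement.

### 1.4 Our Contributions

Our first result makes no assumption on the form of the composition bound.

**Theorem 1.4.** *Let $L$ be a sound privacy measure that composes concurrently, and let $\ell<\infty$.*

1. *Suppose $L(\frac12\mathrm{Id}_2)=\infty$. For every $\delta>0$ there is $\varepsilon<\infty$ such that every $P$ with $L(P)\le\ell$ is $(\varepsilon,\delta)$-DP.*
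2. *Suppose $L(\frac12\mathrm{Id}_2)<\infty$. For every $\eta>0$ there are arbitrarily small $\delta>0$ such that every $P$ with $L(P)\le\ell$ is one-sidedly $(\eta\log(1/\delta),\delta)$-DP.*

The parameters do not depend on the alphabets. Part 1 is a short compactness argument, and the substance is in Part 2. For comparison, bounded mutual information gives only $\varepsilon=\Theta(1/\delta)$, and bounded $C_\alpha$ with $1<\alpha<\infty$ gives only $\varepsilon=\Theta(\log(1/\delta))$.

Under linear composition we can take $\delta=0$ and obtain the exact constant. Define the *price of disclosure* as

$$\kappa(L)=\limsup_{N\to\infty}\frac{L(\frac12\mathrm{Id}_N)}{\log N}.$$

**Theorem 1.5.** *Let $L$ be a privacy measure that composes linearly, with $L(\frac12\mathrm{Id}_2)<\infty$. Then $\kappa=\kappa(L)$ is finite and $L\ge\kappa\, C_\infty$.*

*Consequently, if $\kappa>0$ and $L(M)<\infty$, there is a single interactive simulator $S$, with no input, such that for all $x$, all adversaries $A$ and all events $T$,*

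$$\Pr[\mathrm{View}\langle A,M(x)\rangle\in T]\le e^{L(M)/\kappa}\,\Pr[\mathrm{View}\langle A,S\rangle\in T].$$

This is similar in spirit to Lindell's theorem that security under concurrent general composition implies a form of universal composability [18]. The proof uses a three-message *lock*, which sends a random hash function $h$ and reveals $x$ to anyone who returns $h(x)$. On its own, the lock discloses $x$ only rarely. A second mechanism, queried between the lock's messages, opens it by releasing a short hash value. So a measure that composes linearly cannot give much of a discount to rare disclosures.

Call $L$ *additive* if $L(P^{\otimes n})=nL(P)$, where $P^{\otimes n}$ applies $P$ independently to each of $n$ inputs. Every $C_\alpha$ is additive, but only one of them survives concurrency.

**Theorem 1.6.** *An additive privacy measure with $L(\mathrm{Id}_2)<\infty$ composes linearly if and only if it is a nonnegative multiple of maximal leakage.*

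Next we determine what concurrency does to the other capacities. It lowers their order, and the reciprocals of the orders add.

**Theorem 1.7.** *Let $\alpha_0,\dots,\alpha_{k-1}\in(1,\infty]$ and suppose $1/\alpha=\sum_i1/\alpha_i<1$. Then*

$$\Big(1-\frac1\alpha\Big)C_\alpha\big(\mathrm{ConComp}(M_0,\dots,M_{k-1})\big)\le\sum_i\Big(1-\frac1{\alpha_i}\Big)C_{\alpha_i}(M_i).$$

This loss of order cannot be avoided.

**Theorem 1.8.** *Let $\alpha_0,\dots,\alpha_{k-1}\in(1,\infty)$ and $\sigma=\sum_i1/\alpha_i$. In each case below there are polynomial-time interactive mechanisms $M_0,\dots,M_{k-1}$ on $\{0,1\}^n$ with $C_{\alpha_i}(M_i)=O(1)$ as $n\to\infty$, and with the stated property.*

1. *If $\sigma>1$: a polynomial-time adversary recovers $x$ from their concurrent composition with probability $1$.*
2. *If $\sigma\le1$ and $\alpha>1/\sigma$ is fixed: their concurrent composition has $C_\alpha=\Omega(n)$.*

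Theorem 1.8 is the main ingredient of Theorem 1.4. It also answers the concurrent composition question for two standard definitions.

**Corollary 1.9.** *For every $\varepsilon\in(0,1]$ and every $n$, there are two $\varepsilon$-MI-DP mechanisms whose concurrent composition reveals an $n$-bit record with probability $\Omega(\varepsilon^2)$. There are also two mechanisms whose $\beta$-approximate max-information is $O(1+\log(1/\beta))$ for every prior, adversary and $\beta$, and whose concurrent composition always reveals their $n$-bit input.*

Finally, the two cases of Theorem 1.4 cannot be merged. Rényi DP composes concurrently, and so does a bound on the number of bits released. Mutual information is a common relaxation of the two, but no sound common relaxation composes concurrently.

**Corollary 1.10.** *Fix $\alpha\in(1,\infty)$ and $\rho>0$. No sound privacy measure that composes concurrently is both finite on $\mathrm{Id}_2$ and bounded on the $(\alpha,\rho)$-Rényi DP mechanisms.*

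Our results concern definitions that constrain each adversary's view separately, as that of Vadhan and Wang does. They do not cover definitions that demand one simulator for all adversaries from the outset. We leave open whether $C_1$ of the composition is bounded in the boundary case $\sigma=1$. We also leave open a finer classification of the measures in Part 1 of Theorem 1.4.

## 2 Definitions and Basic Properties

An interactive mechanism alternates with an adversary for a bounded number of rounds, using dummy messages where needed. For a history $\tau=(q_1,a_1,\dots,q_r,a_r)$, let $M(\tau|x)$ be the probability that $M(x)$ gives these answers to these queries. In $\mathrm{ConComp}(M_0,\dots,M_{k-1})$, the mechanisms have the same input and independent coins, and the adversary addresses each query to a mechanism of its choice.

A randomized adversary is a finite mixture of deterministic ones. By processing and convexity, deterministic adversaries therefore suffice in Definition 1.3. We identify their views with transcripts. Concurrent composition is associative, so both composition properties extend from two mechanisms to any fixed number.

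We identify a *substochastic* matrix $V$ with the mechanism that outputs a special symbol $\bot$ with the missing probability. We write

$$\|V\|=\sum_{y\ne\bot}\max_xV(y|x).$$

Similarly, for an interactive $M$, the mechanism $\gamma M$ behaves as $M$ with probability $\gamma$, and otherwise sends $\bot$ and halts. If a deterministic adversary has view $V$ against $M$, it has view $\gamma V$ against $\gamma M$.

A *call* to $P$ consists of choosing a function $f$ and receiving a sample from $P(\cdot|f(x))$. The caller may choose $f$ at random, so randomized encodings of $x$ are allowed. We say that $V$ is *simulated by* $P_1,\dots,P_k$ if some algorithm, making one adaptive call to each $P_j$, has output distribution exactly $V(\cdot|x)$ for every $x$.

**Lemma 2.1.** *Let $V$ be simulated by $P_1,\dots,P_k$.*

1. *If $k=1$, then $L(V)\le L(P_1)$.*
2. *If $L$ composes linearly, then $L(V)\le\sum_jL(P_j)$.*
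3. *If $L$ composes concurrently and every $L(P_j)\le\ell<\infty$, then $L(V)$ has a finite bound that depends only on $L$, $k$ and $\ell$.*

*Proof.* If $k=1$, then $V$ is a finite mixture of mechanisms $G\circ P_1\circ f$. In general, let $M_j$ be the interactive mechanism that receives $f$ and returns a sample from $P_j(\cdot|f(x))$. Then $L(M_j)\le L(P_j)$, and $V$ is a post-processing of a view of $\mathrm{ConComp}(M_1,\dots,M_k)$. ∎

In particular, $L(\gamma\,\mathrm{Id}_N)$ is nondecreasing in $\gamma$ and $N$. We will also use *repetition*: $\frac12\mathrm{Id}_N$ is simulated by $\lceil1/\gamma\rceil$ copies of $\gamma\,\mathrm{Id}_N$.

The next lemma is standard rejection sampling.

**Lemma 2.2.** *Let $V$ be substochastic, $\gamma\in(0,1]$, $t>0$ and $N\ge t\|V\|+1$. Then $\gamma(1-e^{-t})V$ is simulated by $\gamma\,\mathrm{Id}_N$.*

*Proof.* Assume $V\ne0$. Let $R(y)=\max_xV(y|x)$ and $v(x)=\sum_yV(y|x)$. The caller draws $N-1$ independent samples from $R/\|V\|$. The encoder accepts each sample $y$ with probability $V(y|x)/R(y)$. Some sample is accepted with probability

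$$a(x)=1-\big(1-v(x)/\|V\|\big)^{N-1}\ge1-e^{-tv(x)}\ge(1-e^{-t})v(x).$$

Given this event, the first accepted sample has distribution $V(\cdot|x)/v(x)$, and the encoder sends its index with probability $(1-e^{-t})v(x)/a(x)$. In all other cases it sends $N$. The caller outputs the indicated sample if it receives an index below $N$, and $\bot$ otherwise. ∎

In the other direction, any mechanism can be turned into a rare disclosure.

**Lemma 2.3.** *Let $P$ have $d$ inputs, and let $q=e^{C_\infty(P)}/d$. Then $\frac12q^n\,\mathrm{Id}_{d^n}$ is simulated by $n$ copies of $P$ and one copy of $\frac12\mathrm{Id}_2$.*

*Proof.* Identify the inputs of $P$ with $\mathbb Z_d$, and let $x\in\mathbb Z_d^n$. For each $j$, choose a uniform $r_j\in\mathbb Z_d$, call $P$ on $x_j+r_j$, and guess $x_j+r_j$ by maximum likelihood. For every $x$, the resulting guesses of the $x_j$ are correct independently with probability $q$. Call $\frac12\mathrm{Id}_2$ on the bit that says whether all guesses are correct. Output the guess if it is confirmed, and $\bot$ otherwise. ∎

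The last lemma is a greedy coding argument of the kind used by Barman and Fawzi [2].

**Lemma 2.4.** *Let $K\ge1$ and $\delta\in(0,1)$, and suppose that $P$ is not one-sidedly $(\log K,\delta)$-DP. Let $N=\lceil K/\delta\rceil\le2K/\delta$. Then there are inputs $x_1,\dots,x_N$, possibly repeated, with $\sum_y\max_jP(y|x_j)\ge K$.*

*Proof.* By assumption, for each nonnegative vector $R$ of total mass at most $K$ there is an $x$ with $\sum_y(P(y|x)-R(y))_+>\delta$. Start from $R=0$ and repeatedly replace $R$ by $\max\{R,P(\cdot|x)\}$ for such an $x$. Each step adds more than $\delta$ to the mass, so the mass exceeds $K$ within $N$ steps. Pad the list arbitrarily. ∎

**Remark 2.5 (Datasets).** Suppose $\Lambda$ is defined on mechanisms whose input is a tuple of records, and satisfies Definition 1.2 with $f$ restricted to act on each record separately. Let $L_i$ be its restriction to the case in which all records but the $i$th range over singletons. Then $L_i$ is a privacy measure, it inherits the composition property of $\Lambda$, and $L_i(P(\cdot|\cdot,x_{-i}))\le\Lambda(P)$ for every $x_{-i}$. Whenever $L_i$ meets the hypotheses of one of our theorems, the conclusion therefore protects individual $i$ for all values of the other records.

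## 3 Concurrent Composition for Capacities of High Order

We prove Theorem 1.7 in a stronger form that holds for each prior separately. The proof combines Hölder's inequality with backward induction, which Lyu [20] used for Rényi DP. Write $Z_\alpha(\pi,M)$ for the maximum of $Z_\alpha(\pi,V)$ over the views $V$ of deterministic adversaries.

**Theorem 3.1 (Theorem 1.7 for a fixed prior).** *If $1/\alpha=\sum_i1/\alpha_i<1$, then for every $\pi$,*

$$Z_\alpha\big(\pi,\mathrm{ConComp}(M_0,\dots,M_{k-1})\big)\le\prod_iZ_{\alpha_i}(\pi,M_i).$$

*Proof.* For a history $\tau$ of $M_i$, let $\phi_i(\tau)=\|M_i(\tau|\cdot)\|_{L^{\alpha_i}(\pi)}$. Define

$$\Phi_i(\tau)=\max\Big\{\phi_i(\tau),\ \max_q\sum_a\Phi_i(\tau qa)\Big\},\tag{1}$$

omitting the second term once $M_i$ has halted. This recursion optimizes over deterministic adversaries, so $\Phi_i(\emptyset)=Z_{\alpha_i}(\pi,M_i)$.

Fix a deterministic concurrent adversary. Each node of its decision tree determines histories $\tau_0,\dots,\tau_{k-1}$, and is reached on input $x$ with probability $\prod_iM_i(\tau_i|x)$. Give the node weight $\prod_i\Phi_i(\tau_i)$. A query extends only one history, so by (1) the weights of a node's children sum to at most its own weight. Hölder's inequality now gives

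$$\sum_{\text{leaves}}\Big\|\prod_iM_i(\tau_i|\cdot)\Big\|_{L^\alpha(\pi)}\le\sum_{\text{leaves}}\prod_i\phi_i(\tau_i)\le\prod_i\Phi_i(\emptyset).\qquad∎$$

Taking logarithms and the supremum over $\pi$ proves Theorem 1.7. In particular, $C_\infty$ composes linearly.

The same recursion yields a simulator that does not depend on the adversary. It is a form of the contextual normalized maximum likelihood strategy of [19].

**Lemma 3.2.** *For every interactive $M$ there is an interactive $S$ with no input such that $M(\tau|x)\le e^{C_\infty(M)}S(\tau)$ for all $x$ and $\tau$.*

*Proof.* Define $\Phi$ by (1), with order $\infty$ and a prior of full support. After history $\tau$ and query $q$, let $S$ answer $a$ with probability proportional to $\Phi(\tau qa)$, or arbitrarily if all these values vanish. When $\Phi(\tau)>0$, this probability is at least $\Phi(\tau qa)/\Phi(\tau)$. Multiplying along a history gives $S(\tau)\ge\Phi(\tau)/\Phi(\emptyset)\ge e^{-C_\infty(M)}\max_xM(\tau|x)$. ∎

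## 4 Concurrent Composition for Capacities of Low Order

In this section we prove Theorem 1.8. The mechanisms first agree on a random basis of $\mathbb F_2^n$, and then take turns revealing the coordinates of $x$ in that basis. Each continues only if the adversary supplies the coordinates that belong to the others. A concurrent adversary forwards these coordinates, whereas an adversary facing one mechanism must guess them. The difficulty is to show that no prior lets that adversary predict the coordinates it must supply while still learning from those it receives.

Relay attacks of this kind go back to Feige and Shamir [11], and the choice of basis resembles interactive hashing [22]. A related example is Braverman's equality protocol [5], whose parties learn $O(1)$ bits under every prior although its transcript can determine their inputs.

### 4.1 The Mechanisms

Choose rational numbers $\theta_i\in(0,1/\alpha_i)$ with $\sum_i\theta_i\le1$. Assign *owners* to the steps $t=1,2,\dots$ periodically, so that $M_i$ owns a $\theta_i$ fraction of them. The remaining steps have no owner. If the period is $p$, the number of steps up to $t$ owned by $M_i$ is within $p$ of $\theta_it$.

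Choose $r_i$ with $\max\{\theta_i,1/(2\alpha_i)\}<r_i<1/\alpha_i$. Then choose $\lambda>0$ so small that $r_i(1-k\lambda)>\theta_i$ for all $i$.

Given vectors $d_t\in\mathbb F_2^{t-1}$ for $1\le t\le n$, define

$$h_t:\mathbb F_2^t\to\mathbb F_2^{t-1},\qquad h_t(z,b)=z+b\,d_t\quad(b\in\mathbb F_2).$$

These are the parent maps of a binary tree whose level $t$ is $\mathbb F_2^t$. The sibling of a node $z$ at level $t$ is $z+(d_t,1)$. Let $x^{(t)}$ be the ancestor at level $t$ of the leaf $x\in\mathbb F_2^n$, and let $b_t$ be its last bit. Since $x^{(t)}=(x^{(t-1)}+b_td_t,\,b_t)$, the bits $b_1,\dots,b_t$ determine $x^{(t)}$.

Allot $\lfloor\lambda(t-1)\rfloor$ coordinates of $d_t$ to each mechanism. Allot the remaining coordinates to the owner of step $t$, or to $M_0$ if there is no owner. The mechanism $M_i(x)$ runs as follows.

1. For $t=n,\dots,1$: send uniform values for the coordinates of $d_t$ allotted to $M_i$, and then receive the other coordinates from the adversary.
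2. For $t=1,\dots,n$: if $M_i$ owns step $t$, send $b_t$. Otherwise receive a guess for $b_t$, announce whether it is correct, and halt if it is not.

### 4.2 Privacy of Each Mechanism

**Theorem 4.1.** *There is a constant $B$, independent of $n$, such that $Z_{\alpha_i}(\pi,M_i)\le B$ for every $i$ and every prior $\pi$.*

Fix $i$, $\pi$ and a deterministic adversary, and write $s=1/\alpha_i$, $r=r_i$ and $\theta=\theta_i$. By the triangle inequality, we may assume that the adversary does not stop early.

The first phase is independent of $x$. Conditioned on $d_n,\dots,d_{t+1}$, every vector $\Delta$ satisfies

$$\Pr[d_t=\Delta]\le4\cdot2^{-\lambda t}\quad\text{at every step},\tag{2}$$

$$\Pr[d_t=\Delta]\le2\cdot2^{-(1-k\lambda)t}\quad\text{if $M_i$ owns step $t$}.\tag{3}$$

Given all the $d_t$, call a node $z$ at level $t$ *live* if no guess in steps $1,\dots,t$ is wrong when $x^{(t)}=z$. Let $R_t$ be the set of live nodes at level $t$. The root is live. At a step owned by $M_i$, both children of a live node are live. At any other step, exactly one is. Hence $|R_t|\le2^{\theta t+p}$.

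The key fact is that the adversary cannot concentrate the live nodes on a set chosen in advance. The norms below are with respect to counting measure.

**Lemma 4.2.** *There is a constant $D$, independent of $n$ and of the adversary, such that for every $t$, every possible value of $d_n,\dots,d_{t+1}$, and every $w:\mathbb F_2^t\to\mathbb R_{\ge0}$,*

$$\mathbb E\Big[\sum_{z\in R_t}w(z)\ \Big|\ d_n,\dots,d_{t+1}\Big]\le D\,\|w\|_{1/r}.$$

*Proof.* Let $D_t$ be the best constant at level $t$, so $D_0=1$. Suppose $t\geq1$ and $\|w\|_{1/r}=1$. For a node $u$ at level $t-1$, let $w^+(u)$ and $w^-(u)$ be the larger and the smaller value of $w$ on its children. These functions are determined by $d_t$, and $\|w^+\|_{1/r}\le1$.

If $M_i$ does not own step $t$, then $\sum_{R_t}w\le\sum_{R_{t-1}}w^+$. Conditioning on $d_t$ gives $D_t\le D_{t-1}$.

Suppose $M_i$ owns step $t$. Let

$$\zeta=\tfrac12\big(r(1-k\lambda)-\theta\big)>0,\qquad\mu=2^{-(\theta+\zeta)t},\qquad w'=w^-\cdot\mathbf 1[w^->\mu].$$

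Then

$$\sum_{R_t}w\le\sum_{R_{t-1}}w^++\sum_{R_{t-1}}w'+\mu|R_{t-1}|.$$

At most $\mu^{-1/r}$ nodes have $w>\mu$. So by (3),

$$\mathbb E\,\|w'\|_{1/r}^{1/r}\le\sum_zw(z)^{1/r}\Pr\big[w(z+(d_t,1))>\mu\big]\le2\mu^{-1/r}2^{-(1-k\lambda)t}.$$

Jensen's inequality gives $\mathbb E\|w'\|_{1/r}\le2\cdot2^{-\zeta t}$. Conditioning on $d_t$ and applying the bound at level $t-1$ to $w^+$ and $w'$, we obtain

$$D_t\le(1+2\cdot2^{-\zeta t})D_{t-1}+2^p\,2^{-\zeta t}.$$

Since $\sum_t2^{-\zeta t}$ converges, the $D_t$ are bounded in terms of $\zeta$ and $p$. ∎

*Proof of Theorem 4.1.* Given the first phase, the rest of the transcript is a deterministic function of $x$. It partitions the inputs into cells $F$, and the adversary's view $V$ satisfies

$$Z_{\alpha_i}(\pi,V)=\mathbb E\sum_F\pi(F)^s,$$

where the expectation is over the first phase.

The partition is obtained from the root by splitting each live node at levels $0,\dots,n-1$ into its two children. Splitting a cell into parts of masses $a$ and $b$ increases the sum by $a^s+b^s-(a+b)^s\le\min\{a,b\}^s$.

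Let $\pi_t$ be the law of $x^{(t)}$ for $x\sim\pi$, which is determined by $d_n,\dots,d_{t+1}$. For a node $u$ at level $t-1$ with children $z,z'$, let $g_t(u)=\min\{\pi_t(z),\pi_t(z')\}^s$. The function $g_t$ is determined by $d_n,\dots,d_t$, so Lemma 4.2 applies to it at level $t-1$:

$$Z_{\alpha_i}(\pi,V)\le1+\sum_{t=1}^n\mathbb E\sum_{u\in R_{t-1}}g_t(u)\le1+D\sum_{t=1}^n\mathbb E\|g_t\|_{1/r}.$$

Write $s/r=1+\xi$, where $0<\xi<1$ by the choice of $r$. Then

$$\|g_t\|_{1/r}^{1/r}\le\sum_z\pi_t(z)\,\pi_t\big(z+(d_t,1)\big)^\xi.$$

By (2), the expectation of $\pi_t(z+(d_t,1))$ given $d_n,\dots,d_{t+1}$ is at most $4\cdot2^{-\lambda t}$. Two applications of Jensen's inequality give $\mathbb E\|g_t\|_{1/r}\le(4\cdot2^{-\lambda t})^{\xi r}$. This is summable in $t$. ∎

### 4.3 The Concurrent Attack

*Proof of Theorem 1.8.* Theorem 4.1 bounds the individual capacities. In the first phase, the adversary collects each mechanism's coordinates of $d_t$ and forwards them to the others, so that all mechanisms use the same tree. In the second phase, it obtains $b_t$ from the owner of step $t$ and forwards it to the others. At steps with no owner it guesses $0$.

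If $\sigma>1$, choose the $\theta_i$ to sum to $1$. Every step then has an owner, so the adversary learns $b_1,\dots,b_n$ and hence $x$.

If $\sigma\le1$ and $\alpha>1/\sigma$, choose the $\theta_i$ to have sum $\theta^*>1/\alpha$. For each outcome of the first phase, there are $2^{\theta^*n-O(1)}$ inputs on which every guess is correct, and each is determined by its transcript. Under the uniform prior, the view therefore has $Z_\alpha\ge2^{(\theta^*-1/\alpha)n-O(1)}$. ∎

*Proof of Corollary 1.9.* Take $k=2$ and $\alpha_0=\alpha_1=3/2$. Then $C_1(M_i)\le C_{3/2}(M_i)\le c$ for an absolute constant $c\ge1$. The mechanisms $(\varepsilon/c)M_i$ have $C_1\le\varepsilon$, and with probability $(\varepsilon/c)^2$ both of them run.

For max-information, fix a prior $\pi$ and a view $V$ of $M_i$, and let $V(y)$ denote the output marginal. For each $y$, the set $O_y=\{x:V(y|x)>e^bV(y)\}$ has prior mass at most $e^{-b}$. Hölder's inequality, as in [10], gives

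$$\Pr[X\in O_Y]\le\sum_y\|V(y|\cdot)\|_{L^{3/2}(\pi)}\,\pi(O_y)^{1/3}\le Be^{-b/3}.$$

So the $\beta$-approximate max-information is at most $3\log(B/\beta)$. ∎

## 5 Characterization of Measures That Compose Linearly

Throughout this section, $L$ is a privacy measure that composes linearly. We begin with the lock described in the introduction.

**Definition 5.1.** On input $x\in[N]$, the mechanism $\mathrm{Lock}_{N,J}$ sends a uniformly random function $h:[N]\to[J]$ and receives $u\in[J]$. It then sends $x$ if $h(x)=u$, and "no" otherwise.

**Lemma 5.2.** *Let $J\ge8$, $\gamma\in(0,1]$ and $t>0$. Put $c=\gamma(1-e^{-t})$ and $m=\lceil t(2+4\log J)\rceil+1$. Then*

$$L(c\,\mathrm{Lock}_{N,J})\le L\big(\tfrac4J\mathrm{Id}_N\big)+L(\gamma\,\mathrm{Id}_m).$$

*Proof.* A deterministic adversary that completes the interaction is a function $u(h)$, and stopping early is a post-processing. Let $V$ be its view of the lock. By Lemma 2.1, it suffices to simulate $cV$ by $\frac4J\mathrm{Id}_N$ and $\gamma\,\mathrm{Id}_m$.

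Let $p(x)=\Pr_h[h(x)=u(h)]$, let $H=\{x:p(x)>4/J\}$, and let $W=\sum_{x\in H}p(x)$. Each count $X_v=|H\cap h^{-1}(v)|$ is binomial with parameters $|H|$ and $1/J$. Therefore

$$W\le\mathbb E\max_vX_v\le\log\sum_v\mathbb E\,e^{X_v}\le\log J+(e-1)\frac{|H|}J\le\log J+\frac W2,$$

and so $W\le2\log J$.

Write $V=V_1+V_2$, where $V_1$ consists of the transcripts in which the lock reveals an input outside $H$. The row sums $v_1(x)$ of $V_1$ are at most $4/J\le1/2$. Transcripts ending in "no" contribute at most $1$ to $\|V_2\|$, and the others contribute $W$. Hence $\|V_2\|\le1+2\log J$. It follows that

$$V_2'(y|x)=\frac{V_2(y|x)}{1-cv_1(x)}$$

is substochastic and has $\|V_2'\|\le2+4\log J$.

The simulation first calls $\frac4J\mathrm{Id}_N$. If the call returns $x$, then with probability $cv_1(x)J/4$ it outputs a sample from $V_1(\cdot|x)/v_1(x)$ and stops. This contributes $cV_1$. In all other cases, which have total probability $1-cv_1(x)$, it uses Lemma 2.2 to simulate $cV_2'$ with a call to $\gamma\,\mathrm{Id}_m$. This contributes $cV_2$. ∎

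**Lemma 5.3.** *Let $P$ have $d$ inputs, let $q=e^{C_\infty(P)}/d$, let $N\le d^n$, and let $J=\lceil8/q^n\rceil$. With $\gamma$, $t$ and $m$ as in Lemma 5.2,*

$$L\big(\gamma^2(1-e^{-t})\mathrm{Id}_N\big)\le nL(P)+L(\tfrac12\mathrm{Id}_2)+L(\gamma\,\mathrm{Id}_J)+L(\gamma\,\mathrm{Id}_m).\tag{4}$$

*Proof.* Compose $c\,\mathrm{Lock}_{N,J}$ concurrently with the mechanism that answers one call to $\gamma\,\mathrm{Id}_J$. The adversary receives $h$ from the first, obtains $h(x)$ from the second, and returns it to the first. It learns $x$ with probability $c\gamma$, and otherwise outputs $\bot$. Thus

$$L(c\gamma\,\mathrm{Id}_N)\le L(c\,\mathrm{Lock}_{N,J})+L(\gamma\,\mathrm{Id}_J).$$

Now apply Lemma 5.2. Since $4/J\le q^n/2$, Lemma 2.3 gives $L(\frac4J\mathrm{Id}_N)\le nL(P)+L(\frac12\mathrm{Id}_2)$. ∎

*Proof of Theorem 1.5.* For $\gamma\in(0,1)$, let $\kappa_\gamma=\limsup_NL(\gamma\,\mathrm{Id}_N)/\log N$, and let $\kappa^*=\sup_{\gamma<1}\kappa_\gamma\ge\kappa$.

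We first show that $\kappa^*$ is finite. Given $x\in\mathbb F_2^b$, call $\frac12\mathrm{Id}_2$ on each of $3b$ uniformly random parities of $x$. The parities that are returned have full rank with probability $1-o(1)$ as $b\to\infty$, independently of $x$. So for each $\gamma<1$ and all large $b$,

$$L(\gamma\,\mathrm{Id}_{2^b})\le3b\,L(\tfrac12\mathrm{Id}_2).$$

Hence $\kappa^*<\infty$, and $L(\gamma\,\mathrm{Id}_N)<\infty$ for all $N$ and all $\gamma<1$.

Let $P$ have $d$ inputs. We may assume $d\ge2$ and $L(P)<\infty$. Fix $\gamma<1$ and $t$, and apply (4) with $n=\lceil\log N/\log d\rceil$ as $N\to\infty$. We have $\log J=n\log(1/q)+O(1)$ and $m=O(n)$. So the right side of (4) is at most $nL(P)+\kappa^*n\log(1/q)+o(n)$. Dividing by $n$ gives

$$\kappa_{\gamma^2(1-e^{-t})}\log d\le L(P)+\kappa^*\big(\log d-C_\infty(P)\big).$$

As $\gamma\to1$ and $t\to\infty$, the left side tends to $\kappa^*\log d$. Therefore $L(P)\ge\kappa^*C_\infty(P)\ge\kappa\,C_\infty(P)$.

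Applying this to every view of $M$ gives $C_\infty(M)\le L(M)/\kappa$ when $\kappa>0$. Lemma 3.2 then supplies the simulator. ∎

For uniqueness we also need an upper bound on $L$. It comes from the fact that $C_\infty$ is the asymptotic cost of exact channel simulation with shared randomness, which is due to Cubitt, Leung, Matthews and Winter [6]. Lemma 2.2 provides the version we need.

*Proof of Theorem 1.6.* Multiples of $C_\infty$ compose linearly by Theorem 1.7. For the converse, let $\kappa_0=L(\mathrm{Id}_2)/\log2$. Placing $N^n$ between consecutive powers of two and using additivity shows that $L(\mathrm{Id}_N)=\kappa_0\log N$ for all $N$.

For $\eta\in(0,1)$, let $P_\eta$ be the mechanism $(1-\eta)P$, with $\bot$ regarded as an ordinary output. Then $P_\eta^{\otimes n}$ is a post-processing of $(1-\eta^n)P^{\otimes n}$. On $\bot$, erase every coordinate. Otherwise erase each coordinate independently with probability $\eta$, conditioned on not erasing all of them. By additivity,

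$$nL(P_\eta)\le L\big((1-\eta^n)P^{\otimes n}\big).\tag{5}$$

Below we take $t=n\log(1/\eta)$, so that $1-e^{-t}=1-\eta^n$.

*Upper bound.* We have $\|P^{\otimes n}\|=e^{nC_\infty(P)}$. By Lemma 2.2 with $\gamma=1$, the right side of (5) is at most $\kappa_0nC_\infty(P)+O(\log n)$. Hence $L(P_\eta)\le\kappa_0C_\infty(P)$. Letting $\eta\to0$ and using closedness gives $L(P)\le\kappa_0C_\infty(P)$.

*Lower bound.* Apply (5) to $\mathrm{Id}_d$, and then apply (4) with $\gamma=1$ and $N=d^n$. Here $m=O(n^2)$, so

$$nL\big((\mathrm{Id}_d)_\eta\big)\le nL(P)+\kappa_0n\big(\log d-C_\infty(P)\big)+O(\log n).$$

Divide by $n$, let $n\to\infty$, and then let $\eta\to0$. Closedness gives $\kappa_0\log d\le L(P)+\kappa_0(\log d-C_\infty(P))$, that is, $L(P)\ge\kappa_0C_\infty(P)$. ∎

## 6 Measures with an Arbitrary Composition Bound

We now prove Theorem 1.4. For Part 2, we show that a measure violating the conclusion must accept the mechanisms of Section 4, once they are run with a small constant probability.

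*Proof of Theorem 1.4, Part 1.* Suppose the conclusion fails for some $\delta>0$. Then for every integer $j$ there are a mechanism $P_j$ with $L(P_j)\le\ell$, inputs $x_j,x_j'$ and an event $T_j$ such that

$$P_j(T_j|x_j)>e^jP_j(T_j|x_j')+\delta.$$

Restrict $P_j$ to these two inputs and output the indicator of $T_j$. A subsequence of the resulting $2\times2$ matrices converges to a mechanism $P$ with $P(1|0)=p\ge\delta$ and $P(1|1)=0$. By closedness, $L(P)\le\ell$.

Given a secret bit $x$, call $P$ on $x\oplus r$ for a uniform bit $r$. Output $r$ if the answer is $1$, and $\bot$ otherwise. This simulates $\frac p2\mathrm{Id}_2$. Repetition gives $L(\frac12\mathrm{Id}_2)<\infty$, a contradiction. ∎

*Proof of Theorem 1.4, Part 2.* Suppose the conclusion fails for some $\eta>0$. Then there is $\delta_0>0$ such that, for every $\delta\le\delta_0$, some $P$ with $L(P)\le\ell$ is not one-sidedly $(\eta\log(1/\delta),\delta)$-DP. We may assume $\eta\le1$ and $\delta_0\le1/2$.

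*Step 1: rare disclosures have bounded cost at every scale.* For an integer $j\ge0$, take $\delta=\delta_0e^{-j}$ and $K=\delta^{-\eta}$, and apply Lemma 2.4 to the corresponding $P$. Restricting $P$ to the resulting list gives a mechanism with

$$N_j=\lceil\delta^{-1-\eta}\rceil\ge e^{(1+\eta)j}+1$$

inputs, for which the quantity $q$ of Lemma 2.3 is at least $K/N_j\ge\delta/2$. Apply Lemma 2.3 with $n=1$, and then Lemma 2.1. We obtain $\ell_1<\infty$ such that

$$L(\gamma_j\,\mathrm{Id}_{N_j})\le\ell_1\quad\text{for all }j\ge0,\qquad\text{where }\gamma_j=\delta_0e^{-j}/4.\tag{6}$$

*Step 2: bounded capacity implies bounded cost.* Let $s=\eta/8$ and $\alpha=1/s$. We claim that for every $B\ge1$ there is $c\in(0,1)$ such that $L(cV)\le\ell_1$ for every mechanism $V$ with $\sup_\pi Z_\alpha(\pi,V)\le B$.

First, for every $\delta\in(0,1)$, such a $V$ is one-sidedly $(\log K,\delta)$-DP with $K=4B^2\delta^{-2s}$. Otherwise, the uniform prior on the list from Lemma 2.4 would give

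$$Z_\alpha\ge KN^{-s}\ge K^{1-s}(\delta/2)^s\ge K^{1/2}(\delta/2)^s>B.$$

Use this with $\delta=e^{-2(j+1)}$ for each $j\ge0$. It gives nonnegative vectors $R_j$ such that

$$\sum_yR_j(y)\le7B^2e^{\eta j/2},\qquad\sum_y\big(V(y|x)-R_j(y)\big)_+\le e^{-2(j+1)}\quad\text{for all }x.$$

For all large $j$ we may take $R_j\equiv1$. Let $\bar R_j=\max_{i\le j}R_i$ and $\bar R_{-1}=0$, and define

$$V_j(y|x)=\min\{V(y|x),\bar R_j(y)\}-\min\{V(y|x),\bar R_{j-1}(y)\}.$$

Then $V=\sum_jV_j$, with finitely many nonzero terms. Each $V_j$ has row sums at most $e^{-2j}$ and satisfies $0\le V_j(y|x)\le R_j(y)$.

Put $a_j=e^{(1+\eta/2)j}/(7B^2)$. The matrix $a_jV_j$ is substochastic, and $\|a_jV_j\|\le e^{(1+\eta)j}\le N_j-1$. By Lemma 2.2 with $t=1$, one call to $\gamma_j\,\mathrm{Id}_{N_j}$ simulates

$$\gamma_j(1-e^{-1})a_jV_j=c_1e^{\eta j/2}V_j,\qquad c_1=\frac{\delta_0(1-e^{-1})}{28B^2}.$$

By (6), each of these mechanisms has $L\le\ell_1$. Mix them with weights $(1-e^{-\eta/2})e^{-\eta j/2}$, which sum to $1$. All but finitely many of them are the mechanism that always outputs $\bot$, so this is a finite mixture. It equals $cV$ with $c=c_1(1-e^{-\eta/2})$, and convexity proves the claim.

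*Step 3: the attack.* Fix an integer $k>\alpha$. Take the mechanisms $M_0,\dots,M_{k-1}$ from Part 1 of Theorem 1.8 with every $\alpha_i=\alpha$. By Theorem 4.1 and Step 2, there is $c>0$, independent of $n$, such that $L(cM_i)\le\ell_1$ for all $i$.

With probability $c^k$ all the mechanisms $cM_i$ run, and the concurrent adversary recovers $x$. Since $L$ composes concurrently, $L(c^k\mathrm{Id}_{2^n})$ is bounded independently of $n$. By repetition, so is $L(\frac12\mathrm{Id}_{2^n})$. This contradicts soundness. ∎

*Proof of Corollary 1.10.* Such a measure would fall under Part 2 of Theorem 1.4. Consider randomized response on $[N]$, given by $P(y|x)=(1-p)/N+p\,\mathbf 1[y=x]$. Take $p=2\delta$ and $N=\lceil a\,p^{-\alpha/(\alpha-1)}\rceil$ for a constant $a>0$. As $\delta\to0$,

$$\sum_yP(y|x)^\alpha P(y|x')^{1-\alpha}\le1+\Big(p+\frac1N\Big)^\alpha\Big(\frac N{1-p}\Big)^{\alpha-1}=1+a^{\alpha-1}+o(1).$$

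So if $a$ is small enough, $P$ is $(\alpha,\rho)$-Rényi DP for all small $\delta$.

If $P$ is one-sidedly $(\varepsilon,\delta)$-DP, then $2\delta\le e^\varepsilon Q(x)+\delta$ for each $x$. Summing over $x$ gives $e^\varepsilon\ge N\delta=\Omega(\delta^{-1/(\alpha-1)})$. This contradicts Part 2 for any $\eta<1/(\alpha-1)$. ∎

**Remark 6.1.** Part 2 of Theorem 1.4 cannot be strengthened to $\delta=0$. The measure $L=\sup_{2\le\alpha<\infty}C_\alpha/\alpha$ is sound and finite on $\mathrm{Id}_2$. It composes concurrently with $\ell'=8\ell$, by Theorem 1.7 with $\alpha_0=\alpha_1=2\alpha$. For $N=\lceil e^{j^2+j}\rceil$, the mechanism $e^{-j^2}\mathrm{Id}_N$ has $Z_\alpha\le1+2e^{j-j^2/\alpha}\le1+2e^{\alpha/4}$ under every prior. Thus it has $L=O(1)$, while its maximal leakage is at least $j$.
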